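# Linear regression with a noise density that vanishes at zero: The price of starting from the OLSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with non-Gaussian noise, the maximum likelihood estimator (MLE) is commonly computed by climbing the likelihood from the ordinary least squares estimator (OLSE). We ask how much of the MLE's efficiency gain such an ascent collects when the noise is symmetric Gamma or Weibull, with shape $\gamma>1$ and unknown scale. For $d=o(n)$ Gaussian covariates, we prove that it collects the whole gain if $\gamma>2$. It collects nothing if $\gamma<2$, although the gain of the MLE is then infinite. At $\gamma=2$ we obtain a non-Gaussian limit for fixed $d$ and an exact efficiency constant for growing $d$. Reaching the MLE itself has a different threshold. For $\gamma>2$, its probability tends to one if $d\ll n^{1-2/\gamma}$ and to zero if $d\gg n^{1-2/\gamma}$. For $\gamma=2$ and fixed $d$, it tends to $2^{-d}$ for Gamma noise and to $2^{-d/2}$ for Weibull noise.

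Keywords: linear regression, local maxima, hyperplane arrangements, non-regular estimation

## 1 Introduction

### 1.1 Motivation and background

This article concerns the estimator obtained by climbing a regression likelihood from the least squares fit. It is prompted by Balabdaoui and Leclerc (2025), who quantify the gain of the MLE over the OLSE when the noise density is known up to scale. Two of their three examples are the symmetric Gamma and Weibull families. For shape $\gamma>2$, their ratios of asymptotic variances can be written as

$$
\eta=\frac{\gamma-2}{\gamma(\gamma+1)}\quad\text{(Gamma)},\qquad 
\eta=\frac{\gamma\sin(2\pi/\gamma)}{2\pi(\gamma-1)^2}\quad\text{(Weibull)}. \tag{1}
$$

Both tend to zero as $\gamma\downarrow2$, so the promised gain is unbounded. Their simulations compute the MLE with a quasi-Newton method started at the OLSE.

These two densities vanish at the origin. The likelihood is therefore zero whenever a residual is zero, and a continuous ascent cannot change the sign of any residual. An ascent from the OLSE keeps every sign that least squares got wrong. This leads to two questions. Does the ascent reach the MLE? If it does not, how much of the gain does it keep?

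### 1.2 Vanishing densities and multiple roots: literature review

The global MLE of a location parameter under a density with a zero of order $\gamma-1$ is classical. Its rate is $n^{1/2}$, $(n\log n)^{1/2}$ or $n^{1/\gamma}$ according as $\gamma>2$, $\gamma=2$ or $1<\gamma<2$. See Woodroofe (1972) and Smith (1985) for a zero at the end of the support, and Ibragimov and Has'minskii (1981) for general singularities. These results do not describe the maximum that a local method finds.

In regular models, a root-$n$ consistent start suffices for efficiency (Lehmann and Casella, 1998, Section 6.4). Reeds (1985) counts the extraneous maxima of the Cauchy likelihood, which lie far from the true value. Mei, Bai and Montanari (2018), Chen (2018) and Montanari and Saeed (2026) study local optima of smooth empirical risks. Our criterion is infinite on $n$ random hyperplanes, and extraneous maxima can lie within the sampling error of the OLSE.

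Functions with one critical point in each region of a hyperplane arrangement are familiar in algebraic statistics (Varchenko, 1995; Catanese et al., 2006; Friedman, Sturmfels and Wiesmann, 2025). The size of such regions is studied in stochastic geometry and one-bit sensing (Plan and Vershynin, 2014; Hörrmann et al., 2015; Baccelli and O'Reilly, 2019). We know of no earlier result on the efficiency of the maximum in the region selected by the OLSE, or on the probability that it is global.

Several of our tools are borrowed. The convex parametrization is that of Olsen (1978), and the leave-one-out step is in the spirit of El Karoui et al. (2013). Lemma 2 is a weighted relative of the quotient property of Gaussian matrices (Wojtaszczyk, 2010). The constant at $\gamma=2$ comes from a feasibility calculation of the kind introduced by Gardner (1988), treated with Gordon's inequality as in Stojnic (2013).

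### 1.3 Contributions and organization of the paper

For centered Gaussian covariates of any dimension $d=o(n)$, we obtain the following results.

1. The ascent is asymptotically equivalent to the MLE for $\gamma>2$ and to the OLSE for $\gamma<2$.
2. At $\gamma=2$, it is equivalent to the projection of the true parameter onto a random polyhedron. We find its limit law for fixed $d$ and its efficiency for $d\to\infty$.
3. For $\gamma>2$, the threshold for reaching the MLE is $d\asymp n^{1-2/\gamma}$, with no logarithmic gap. Above it, the ascent misses the MLE and is nevertheless efficient.

Section 2 defines the estimator and gives its asymptotic behavior. Section 3 treats efficiency, and Section 4 returns to the published simulations. Appendix A lists the standard results we use, and Appendix B contains the proofs.

## 2 Local ML estimation with a vanishing noise density

### 2.1 Context and assumptions

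We observe $n$ independent copies $(X_i,Y_i)$ from the model $Y=\beta_0^TX+s_0\epsilon$, where $\beta_0\in\mathbb R^d$ and $s_0>0$ are unknown. The following assumptions hold throughout.

**(A1)** $X\sim\mathcal N(0,\Sigma)$ is independent of $\epsilon$, and $\Sigma$ is positive definite.

**(A2)** The noise $\epsilon$ has variance one and density
$$f(t)=c_0|t|^{\gamma-1}\exp(-b|t|^p),$$
where $\gamma>1$ is fixed and known, and $p=1$ (Gamma) or $p=\gamma$ (Weibull).

**(A3)** $d=d_n\ge1$ and $d/n\to0$.

Put $\rho(t)=-(\gamma-1)\log|t|+b|t|^p$ and $\psi=\rho'$. The Fisher information $I=\mathbb E\psi(\epsilon)^2$ is finite exactly when $\gamma>2$. In that case $\eta=1/I\in(0,1)$ is given by (1). At $\gamma=2$, we have $c_0=3$ for the Gamma family and $c_0=1$ for the Weibull family. We write

$$\delta=\sqrt{d/n},\qquad N=n\delta^\gamma .$$

The error of the OLSE is of order $\delta$, and $N$ is the order of the expected number of noise values smaller than this error in absolute value.

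### 2.2 Existence

Call the hyperplanes $\{\beta:Y_i=\beta^TX_i\}$ *walls*, and the components of their complement *chambers*. We begin with an elementary fact.

**Proposition 1.** *Let $n>d$. Almost surely there are $\sum_{j=0}^d\binom nj$ chambers. For each chamber $\mathcal C$, the likelihood has exactly one stationary point in $\mathcal C\times(0,\infty)$, and this point maximizes it over that set.*

The *ascent estimator* $(\widetilde\beta_n,\widetilde s_n)$ is the maximizer for the chamber containing the OLSE. Any algorithm that starts at the OLSE, crosses no wall and converges to a stationary point of the log-likelihood returns it. Gradient flow is an example.

We measure errors through $u=\Sigma^{1/2}(\beta-\beta_0)/s_0$. In these coordinates, $z$ denotes the OLSE, $\widetilde u$ the ascent estimator and $\widehat u$ a global MLE. The chamber of $z$ is $\mathcal C(z)$. Statements about the MLE hold for every global maximizer.

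### 2.3 Asymptotic behavior

#### 2.3.1 Consistency and rates

The global MLE is our benchmark. Its rates are those expected from the location model.

**Proposition 2.** *The MLE satisfies $\|\widehat u\|\to0$ and $\widehat s_n/s_0\to1$ in probability. Moreover,*
$$\|\widehat u\|=O_{\mathbb P}\big((d/n)^{1/\gamma}\big)\ \text{ if }\gamma<2,\qquad 
\|\widehat u\|=O_{\mathbb P}\big(\delta/\sqrt{\log(1/\delta)}\big)\ \text{ if }\gamma=2 .$$

Beyond distance $(d/n)^{1/\gamma}$ from the truth, the walls are dense.

**Proposition 3.** *Let $\varepsilon\in(0,1)$ and $R_n(n/d)^{1/\gamma}\to\infty$. There is $c>0$ such that the following holds with probability tending to one. Any two points $u,u'$ with $R_n\le\|u\|\le1$ and $\|u'-u\|\ge\varepsilon\|u\|$ are separated by at least $cn\|u\|^\gamma$ walls.*

Our first theorem identifies the ascent estimator in all three regimes.

**Theorem 1.**

*(i) If $\gamma>2$, then $\widetilde u$ and $\widehat u$ are both within $o_{\mathbb P}(\delta)$ of*
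$$\bar u=\frac1{nI}\sum_{i=1}^n\psi(\epsilon_i)\Sigma^{-1/2}X_i .$$

*(ii) If $\gamma=2$, then $\|\widetilde u-u^*\|=o_{\mathbb P}(\delta)$, where $u^*$ is the point of the closure of $\mathcal C(z)$ nearest to the origin.*

*(iii) If $\gamma<2$, then $\|\widetilde u-z\|=o_{\mathbb P}(\delta)$.*

**Remark 1.** Let $\gamma<2$. By Proposition 3, conclusion (iii) holds for every procedure that changes $o_{\mathbb P}(N)$ signs of the least squares residuals. The proposition is also uniform in the starting point. Hence ascent within a chamber cannot improve the rate of any consistent estimator that is slower than $(d/n)^{1/\gamma}$.

#### 2.3.2 Weak convergence

For fixed $d$, Theorem 1 shows that $\sqrt n\,\widetilde u$ converges to $\mathcal N(0,\eta\,\mathrm{Id})$ if $\gamma>2$, and to $\mathcal N(0,\mathrm{Id})$ if $\gamma<2$.

For the remaining case, take a Poisson process of points $(e,x)\in\mathbb R\times\mathbb R^d$ with intensity $c_0|e|\,de\otimes\mathcal N(0,\mathrm{Id})(dx)$. The hyperplanes $\{v:x^Tv=e\}$ divide $\mathbb R^d$ into cells. Let $\zeta\sim\mathcal N(0,\mathrm{Id})$ be independent of the process, and let $\zeta^*$ be the point nearest to the origin in the closed cell containing $\zeta$.

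**Theorem 2.** *If $\gamma=2$ and $d$ is fixed, then $\sqrt n\,(z,\widetilde u)\to_d(\zeta,\zeta^*)$. The limit has an atom, with $\mathbb P(\zeta^*=0)=(1+c_0)^{-d/2}$.*

### 2.4 The probability of reaching the MLE

Let $\pi_n$ be the probability that the ascent estimator is a global maximizer of the likelihood.

**Theorem 3.** *If $N\to0$, then $\pi_n\to1$. If $N\to\infty$, then $\pi_n\to0$. If $\gamma=2$ and $d$ is fixed, then $\pi_n\to(1+c_0)^{-d/2}$.*

For $\gamma<2$ we always have $N\to\infty$. For $\gamma>2$, the first two conditions read $d\ll n^{1-2/\gamma}$ and $d\gg n^{1-2/\gamma}$. With $\gamma=3$ and $n^{1/3}\ll d\ll n$, for example, the ascent stops at a wrong maximum, and by Theorem 1 this costs nothing to first order.

## 3 Asymptotic relative efficiency with respect to the OLSE

### 3.1 Asymptotic efficiency

Let $G,G'$ be independent standard normal variables. For $\gamma=2$, put $T=aG+\nu G'$ and define

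$$
\Psi(a,\nu)=c_0\,\mathbb E\int_{G\wedge T}^{G\vee T}(T-e)^2|e|\,de,\qquad
\eta^*=\min\{a^2+\nu^2:\ \nu\ge0,\ \Psi(a,\nu)\le\nu^2\}. \tag{2}
$$

**Theorem 4.** *We have $0<\eta^*<1$. If $d\to\infty$, then*
$$
\frac{\|\widetilde u\|^2}{\|z\|^2}\to_{\mathbb P}
\begin{cases}1,&1<\gamma<2,\\ \eta^*,&\gamma=2,\\ \eta,&\gamma>2,\end{cases}
\qquad\text{whereas}\qquad
\frac{\|\widehat u\|^2}{\|z\|^2}\to_{\mathbb P}
\begin{cases}0,&1<\gamma\le2,\\ \eta,&\gamma>2.\end{cases}
$$

As $\gamma$ decreases to $2$, the limiting ratio for the ascent tends to zero. It then jumps to $\eta^*$ at $\gamma=2$, and to one below. The MLE has no such discontinuity.

### 3.2 Quantifying the gain at the critical shape

Write $(1-a,\nu)=m(\cos\alpha,\sin\alpha)$ and substitute $e=G+x(T-G)$ in (2). Since $\mathbb E|G|^3|yG+G'|=(2/\pi)\mu(y)$ with $\mu(y)=3-(1+y^2)^{-1}+3y\arctan y$, we get

$$
\Psi(a,\nu)=\frac{2c_0}{\pi}m^3\sin\alpha\int_0^1(1-x)^2\,\mu\Big(\frac{xm-\cos\alpha}{\sin\alpha}\Big)dx .
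$$

This allows $\eta^*$ to be evaluated by quadrature.

For $d=1$ there is a closed form. On each half-line, the squared positions of the limiting walls form a Poisson process of rate $c_0/2$. Therefore
$$\mathbb E(\zeta^*)^2=1-\frac2{c_0}\Big(1-\frac1{\sqrt{1+c_0}}\Big).$$

| Noise with $\gamma=2$ | $\lim\pi_n$, fixed $d$ | $\mathbb E(\zeta^*)^2$, $d=1$ | $\eta^*$ (numerical) |
|---|---|---|---|
| Gamma | $2^{-d}$ | $2/3$ | $0.69$ |
| Weibull | $2^{-d/2}$ | $\sqrt2-1$ | $0.42$ |

## 4 A comparison with published simulations

Balabdaoui and Leclerc compare simulated and theoretical efficiencies for $n=2000$, $d=3$ and $\gamma\in\{3,5,7\}$. They report one disagreement, for Gamma noise with $\gamma=3$.

For fixed $d$, result (R6) of Appendix A shows that the expected number of walls between the OLSE and $\beta_0$ is asymptotic to $(c_0/\gamma)\,\mathbb E|G|^\gamma\,\mathbb E\|\zeta\|^\gamma\,n^{1-\gamma/2}$. For their $n$ and $d$, this expression takes the following values.

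| | $\gamma=3$ | $\gamma=5$ | $\gamma=7$ |
|---|---|---|---|
| Gamma | $0.79$ | $0.056$ | $0.009$ |
| Weibull | $0.098$ | $0.001$ | $<0.001$ |

The exceptional case is the one in which the OLSE often starts in a wrong chamber. This is only suggestive, since their covariates are not centered and a quasi-Newton line search can jump over walls.

## 5 Conclusions

For symmetric Gamma and Weibull noise, ascent from the OLSE collects the full gain exactly when the Fisher information is finite. This holds for all $d=o(n)$, well beyond the dimensions in which the ascent finds the MLE. For $\gamma<2$, any method that improves on least squares to first order must change the signs of at least a constant multiple of $N$ residuals. Smoothing the density, as Gupta et al. (2022) do for location, is a natural way to allow this.

We have not treated non-Gaussian designs, dimensions proportional to $n$, or the limit of $\pi_n$ when $\gamma>2$ and $N$ tends to a positive constant.

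## Appendix A: Notation and standard results

By equivariance we take $\beta_0=0$, $s_0=1$ and $\Sigma=\mathrm{Id}$. The residuals are $r_i(u)=\epsilon_i-X_i^Tu$. The noise vector is $\boldsymbol\epsilon$, the design matrix is $\mathbf X$, and $\mathbf X_S$ consists of its rows indexed by $S$. Matrix norms are operator norms. Constants $c,C>0$ do not depend on $n$ or $d$, and "w.h.p." means with probability tending to one.

**(R1) Random matrices** (Vershynin, 2018). For i.i.d. uniformly sub-Gaussian vectors of dimension $o(n)$, the empirical second moment matrix is consistent in operator norm. For fixed $S$ and a fixed diagonal matrix $D$,
$$\mathbb P(\|\mathbf X_S\|>\sqrt{|S|}+\sqrt d+t)\le 2e^{-ct^2},\qquad \mathbb E\|D\mathbf X\|\le C\big(\sqrt{\operatorname{tr}D^2}+\sqrt d\,\|D\|\big).$$
A union bound gives $\max_{|S|\le\alpha_nn}\|\mathbf X_S\|^2=o_{\mathbb P}(n)$ whenever $\alpha_n\to0$.

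**(R2) Symmetrization and contraction** (Ledoux and Talagrand, 1991). If $g(e,\cdot)$ is $\ell(e)$-Lipschitz, then
$$
\mathbb E\sup_{\|u\|\le R}\Big|\sum_i\{g(\epsilon_i,X_i^Tu)-\mathbb Eg(\epsilon,X^Tu)\}\Big|\le4R\sqrt{nd\,\mathbb E\ell(\epsilon)^2}+\sqrt{n\,\mathbb Eg(\epsilon,0)^2}.
$$
The same holds with $(\epsilon_i,-X_i)$ in place of $X_i$ and $d+1$ in place of $d$.

**(R3) VC inequality** (Vershynin, 2018, with bounded differences). Take $m$ i.i.d. points and a class of sets of VC dimension $V$. The largest deviation of a frequency from its probability exceeds $C\sqrt{V/m}+t$ with probability at most $e^{-2mt^2}$.

**(R4) Gaussian min-max theorem** (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015). Let $W,\mathbf g,\mathbf g'$ have independent standard normal entries. Let $x,y$ range over compact sets, and let $\chi$ be continuous. Put
$$\Phi=\min_x\max_y\{y^TWx+\chi(x,y)\},\qquad \phi=\min_x\max_y\{\|x\|\,y^T\mathbf g'+\|y\|\,x^T\mathbf g+\chi(x,y)\}.$$
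Then $\mathbb P(\Phi<t)\le2\mathbb P(\phi\le t)$. If the sets are convex and $\chi$ is convex-concave, then also $\mathbb P(\Phi>t)\le2\mathbb P(\phi\ge t)$.

**(R5) Convexity lemma** (Pollard, 1991). If random convex functions on an open convex subset of a fixed Euclidean space converge pointwise in probability to a finite nonrandom function, the convergence is uniform on compact sets.

**(R6) Least squares.** By rotation invariance, $\|z\|^2$ has the law of $\|\boldsymbol\epsilon\|^2\mathsf B/\chi^2_{n-d+1}$, with independent factors and $\mathsf B\sim\mathrm{Beta}(d/2,(n-d)/2)$. Thus $\mathbb E\|z\|^q=O(\delta^q)$ for every $q>0$, and $\delta/\|z\|=O_{\mathbb P}(1)$. If $d\to\infty$, then $\|z\|/\delta\to_{\mathbb P}1$.

By (R1), $z=\mathbf X^T\boldsymbol\epsilon/n+o_{\mathbb P}(\delta)$. If $z_{-i}$ is the OLSE without observation $i$, then $r_i(z)=(1-h_{ii})r_i(z_{-i})$, where the leverages satisfy $\max_ih_{ii}=o_{\mathbb P}(1)$.

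Finally, let $\gamma>2$ and $d\to\infty$. Condition on $\boldsymbol\epsilon$, apply the law of large numbers over the $d$ coordinates, and use $\mathbb E\epsilon\psi(\epsilon)=1$. This gives
$$\delta^{-2}\big(\|z\|^2,\ z^T\bar u,\ \|\bar u\|^2\big)\to_{\mathbb P}(1,\eta,\eta). \tag{3}$$

## Appendix B: Proofs

### B.1 Proofs for Section 2

**Proof of Proposition 1.** The walls are almost surely in general position, which gives the count. Put
$$\theta=(\lambda,w)=(1/s,u/s),\qquad Z_i=(\epsilon_i,-X_i),\qquad y_i(\theta)=Z_i^T\theta=\lambda r_i(u).$$
The true value is $\theta_0=(1,0)$. Up to a constant, the negative log-likelihood is
$$F(\theta)=-n\log\lambda+\sum_i\{\rho(y_i(\theta))-\rho(\epsilon_i)\}.$$

Each chamber corresponds to an open convex cone in $\{\lambda>0\}$. The $Z_i$ span $\mathbb R^{d+1}$ and $\rho''>0$, so $F$ is strictly convex on this cone. It tends to infinity at the boundary because of the logarithms. It also does so as $\|\theta\|\to\infty$, because $\sum|y_i|^p$ dominates the logarithms. $\square$

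Minimizing over the scale gives, up to a constant, the profile criterion
$$
Q(u)=\frac{n\gamma}p\log\frac{\sum_i|r_i(u)|^p}{\sum_i|\epsilon_i|^p}+(\gamma-1)\sum_i\log\frac{|\epsilon_i|}{|r_i(u)|}. \tag{4}
$$
The minimizing scale satisfies $s^p=(bp/\gamma n)\sum_i|r_i(u)|^p$. Within a chamber, the sublevel sets of $Q$ are connected, being images of convex sets under $\theta\mapsto w/\lambda$. We also note that (R1) and $\|\mathbf X^T\boldsymbol\epsilon\|=O_{\mathbb P}(\sqrt{nd})$ give
$$\Big\|n^{-1}\sum_iZ_iZ_i^T-\mathrm{Id}\Big\|\to_{\mathbb P}0. \tag{5}$$

**Proof of Proposition 2.** *Consistency.* Normalize $(\lambda,w)=(1,u)/\sqrt{1+\|u\|^2}$. Then $Q(u)$ equals $-n\log\lambda$ plus expression (4) with $y_i$ in place of $r_i$. With $y=\lambda\epsilon-\sqrt{1-\lambda^2}\,G$, the population version of $Q/n$ is
$$q(\lambda)=-\log\lambda+\frac\gamma p\log\frac{\mathbb E|y|^p}{\mathbb E|\epsilon|^p}+(\gamma-1)\mathbb E\log\frac{|\epsilon|}{|y|}.$$
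This is the attained minimum over $s$ of a Kullback–Leibler divergence, so it is positive for $\lambda<1$. It is continuous and tends to infinity as $\lambda\to0$.

Replacing $|y_i|^p$ by $(|y_i|\wedge K)^p$ and $\log|y_i|$ by $\log(|y_i|\vee K^{-1})$ decreases $Q$. The new functions are Lipschitz, so by (R2) their averages converge uniformly on the sphere. The densities and moments of $y$ are bounded uniformly in $\lambda$, so the truncation errors in the means vanish uniformly as $K\to\infty$. Hence $\inf_{\|u\|\ge R}Q(u)>0=Q(0)$ w.h.p. for each $R>0$.

The same bounds now show that both terms of (4) are at least $-o_{\mathbb P}(n)$ at $\widehat u$. Their sum is nonpositive, so the first is $o_{\mathbb P}(n)$. Since $\mathbb E|\epsilon|^p=\gamma/(bp)$, we get $\widehat s_n\to_{\mathbb P}1$.

*Rates.* Let $\gamma\le2$. For small $R$, put $H(R)^2=R^\gamma$ if $\gamma<2$, and $H(R)^2=R^2\log(1/R)$ if $\gamma=2$. By symmetry,
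$$\mathbb E\log\frac{|\epsilon|}{|\epsilon-t|}=-c_0|t|^\gamma\int_0^\infty\log|1-x^{-2}|\,x^{\gamma-1}e^{-b|tx|^p}dx .$$
For $1<\gamma<2$, the integral is bounded and tends to $(\pi/\gamma)\cot(\pi\gamma/2)<0$ as $t\to0$. For $\gamma=2$, it equals $-\log_+(1/|t|)+O(1)$. Thus $\Lambda(R)=\mathbb E\log(|\epsilon|/|\epsilon-RG|)$ satisfies, as $R\to0$,
$$\Lambda(R)\asymp H(R)^2,\qquad\text{and}\qquad\Lambda(R)=c_0R^2\log(1/R)+O(R^2)\ \text{ if }\gamma=2. \tag{6}$$

Next, for all $u$ and $0<x\le1/2$,
$$\mathbb P\big(|r_1(u)|\le x(|\epsilon_1|\vee R)\big)\le Cx(R+\|u\|)^\gamma . \tag{7}$$
Indeed, given $t=X_1^Tu$, the event forces $|\epsilon_1|\vee R\le2(|t|\vee R)$. It thus confines $\epsilon_1$ to an interval of length $4x(|t|\vee R)$, on which $f\le C(|t|\vee R)^{\gamma-1}$.

For $a\in(0,1/4]$, put $\omega(e)=a(|e|\vee R)$ and
$$g(e,t)=\log\frac{|e|}{|e-t|\vee\omega(e)},\qquad P(u)=\sum_i\log_+\frac{\omega(\epsilon_i)}{|r_i(u)|}\ge0 .$$
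The last sum in (4) equals $\sum_ig(\epsilon_i,X_i^Tu)+P(u)$. Integrating (7) gives $\mathbb EP(u)\le CanR^\gamma$ for $\|u\|\le R$, with $C$ independent of $a$.

The function $g(e,\cdot)$ is $1/\omega(e)$-Lipschitz. Also $R^2\mathbb E\omega(\epsilon)^{-2}\le C_aH(R)^2$ and $\mathbb Eg(\epsilon,0)^2\le CR^\gamma$. Hence (R2) yields
$$
\sup_{\|u\|\le R}\Big|\sum_i\log\frac{|\epsilon_i|}{|r_i(u)|}-n\Lambda(\|u\|)-P(u)\Big|\le CanR^\gamma+\Delta_R,\qquad \mathbb E\Delta_R\le C_a\sqrt{nd}\,H(R). \tag{8}
$$

By convexity of $|\cdot|^p$, the first term of (4) is at least $-O_{\mathbb P}(\sqrt{nd})\|u\|$, uniformly over $\|u\|\le1$. Fix $a$ small. For small $R$ and $R/2\le\|u\|\le R$, we obtain
$$Q(u)\ge cnH(R)^2-\Delta_R-O_{\mathbb P}(\sqrt{nd})R,$$
where the last random factor does not depend on $R$.

Consider the small dyadic $R$ with $H(R)\ge M\delta$. The last term is then at most $O_{\mathbb P}(1)nH(R)^2/M$. By Markov's inequality, the probability that $\Delta_R>cnH(R)^2/2$ for some such $R$ is at most $\sum_RC\delta/H(R)\le C/M$. Together with consistency, this gives $H(\|\widehat u\|)=O_{\mathbb P}(\delta)$. $\square$

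**Proof of Proposition 3.** By shortening the segment, assume $\|u'-u\|=\varepsilon\|u\|$. Take a dyadic $R\le1$ with $R/2\le\|u\|\le R$. Except with probability $e^{-cnR^\gamma}$, the number $m$ of observations with $|\epsilon_i|\le6R$ is at least $cnR^\gamma$. Given their indices, these observations are i.i.d., and $\epsilon_i/R$ has density at least $c|e|^{\gamma-1}$ on $[-6,6]$.

With probability at least $1/2$, the numbers $X^Tu$ and $X^Tu'$ lie in $[-6R,6R]$ and differ by at least $\varepsilon R/8$. Each of these $m$ walls therefore separates $u$ from $u'$ with probability at least $c_\varepsilon>0$.

The sets $\{(e,x):(e-x^Tu)(e-x^Tu')<0\}$ have VC dimension $O(d)$, and $m/d\to\infty$. By (R3), all such pairs are separated by at least $c_\varepsilon m/2$ walls, except with probability $e^{-cm}$. The sum of the exceptional probabilities over dyadic $R\ge R_n$ tends to zero. $\square$

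**Proof of Theorem 1 (iii).** Take $R_n=\delta^{1/2+1/\gamma}$ in Proposition 3. By (R6), $R_n\le\|z\|\le1$ w.h.p. No wall separates $z$ from $\widetilde u$, so $\|\widetilde u-z\|<\varepsilon\|z\|$ w.h.p. for each $\varepsilon$. $\square$

**Proof of Theorem 1 (ii).** Put $l=\log(1/\delta)$, $R=M\delta$ and $a=1/4$. We work on the event $\{\|z\|\le R/2\}$ and let $M\to\infty$ at the end.

Uniformly over $\|u\|\le R$, the first term of (4) is $O_{\mathbb P}(d)$. For $p=2$, this follows by expanding the square. For $p=1$, it follows from (R2) and $0\le\mathbb E(|r_1(u)|-|\epsilon_1|)\le C\|u\|^2$. By (6) and (8), we then have, uniformly on this ball,
$$Q(u)=c_0nl\|u\|^2+P(u)+o_{\mathbb P}(dl). \tag{9}$$

The number of indices with $|r_i(u)|<\omega(\epsilon_i)$ is at most $\sum_i(2-|r_i(u)|/\omega(\epsilon_i))_+$. By (7) and (R2), its supremum $K$ over the ball is $O_{\mathbb P}(d\sqrt l)$. By (R6), w.h.p.
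$$P(z)\le\sum_i\log_+\frac{2\omega(\epsilon_i)}{|r_i(z_{-i})|}.$$
The right side has mean $O(d)$, by (7) applied conditionally on $z_{-i}$.

Fix $\alpha\in(0,1)$ and let $u_\alpha=(1-\alpha)u^*+\alpha z\in\mathcal C(z)$. Then $|r_i(u_\alpha)|\ge\alpha|r_i(z)|$ for all $i$, so
$$P(u_\alpha)\le K\log(1/\alpha)+P(z)=o_{\mathbb P}(dl).$$

The set $\{u\in\mathcal C(z):Q(u)\le Q(u_\alpha)\}$ is connected and contains $u_\alpha$ and $\widetilde u$. By (9), its points in the ball satisfy $\|u\|^2\le\|u_\alpha\|^2+o_{\mathbb P}(\delta^2)$. Since $\|u_\alpha\|\le R/2$, w.h.p. the set cannot reach the boundary of the ball, and the bound applies to $\widetilde u$. Letting $\alpha\to0$ and using the projection inequality, we get
$$\|\widetilde u-u^*\|^2\le\|\widetilde u\|^2-\|u^*\|^2=o_{\mathbb P}(\delta^2).\qquad\square$$

**Preparation for the case $\gamma>2$.** We compare both estimators with the minimizer of a globally convex criterion. Passing to subsequences, we may assume that $N\to0$ or $d\to\infty$.

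Choose $L\to\infty$ with $L\le\log(1/\delta)$, and put $h=L\delta$ and $\bar N=NL^{\gamma+2}$. Then $\bar N=o(d)$. If $N\to0$, let $L$ grow so slowly that $\bar N\to0$. Define
$$B=\{i:|\epsilon_i|\le h\ \text{ or }\ |\epsilon_i|^p\ge1/h\},\qquad \kappa_i=\min\Big\{\frac{1+|\epsilon_i|^p}{\epsilon_i^2},\frac2{h^2}\Big\}.$$

For $i\notin B$, the minimum is the first entry. For these $i$, let $\rho_i$ equal $\rho$ between $\epsilon_i/2$ and $2\epsilon_i$, and continue it by its tangents. Then
$$0\le\rho_i''\le C\kappa_i,\qquad|\rho_i'|\le C\kappa_i|\epsilon_i|. \tag{10}$$
At the two junctions, $\rho_i''$ denotes either one-sided derivative. The convex criterion is
$$F^\circ(\theta)=-n\log\lambda+\sum_{i\notin B}\{\rho_i(y_i(\theta))-\rho(\epsilon_i)\}.$$
Finally, put $\mathcal I=\operatorname{diag}(1+\mathbb E\epsilon^2\rho''(\epsilon),I,\dots,I)$.

**Lemma 1.** *For every sequence $\alpha_n\to0$,*
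$$\text{(a)}\ \max_{|S|\le\alpha_nn}\Big\|\sum_{i\in S}\kappa_iZ_iZ_i^T\Big\|=o_{\mathbb P}(n),\qquad \text{(b)}\ \sup_{\|\theta-\theta_0\|\le\alpha_n}\|\nabla^2F^\circ(\theta)-n\mathcal I\|=o_{\mathbb P}(n).$$
*Uniformly on the ball in (b), only $o_{\mathbb P}(n)$ indices have $y_i(\theta)\epsilon_i\le0$.*

*Proof.* Call $i$ extreme if $|\epsilon_i|\notin[1/K,K]$. Let $D$ be diagonal, with $D_{ii}^2=\kappa_i$ for extreme $i$ and zero otherwise. The extreme indices together contribute at most
$$2\sum_{i\text{ extreme}}(1+|\epsilon_i|^p)+2\|D\mathbf X\|^2 .$$
We have $\mathbb E\epsilon^{-2}<\infty$ and $\sqrt d\,\|D\|\le\sqrt{2n}/L$. By (R1), this contribution divided by $n$ vanishes in probability as $n\to\infty$ and then $K\to\infty$. The other indices in $S$ contribute at most $C_K(|S|+\|\mathbf X_S\|^2)$, which is uniformly $o_{\mathbb P}(n)$. This proves (a).

Integration by parts gives $\mathbb E\rho''(\epsilon)=I$, since $f'(0)=0$. The same truncation and (R1) then prove (b) at $\theta_0$.

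By (5), w.h.p. every $\theta$ in the ball has at most $2\alpha_nn$ indices with $|y_i(\theta)-\epsilon_i|>\alpha_n^{1/2}$. Only $o_{\mathbb P}(n)$ indices have $|\epsilon_i|<\alpha_n^{1/4}$. For all other indices $|y_i(\theta)/\epsilon_i-1|\le\alpha_n^{1/4}$, which proves the last assertion. For these indices, if $i\notin B$, we also have $\rho_i''(y_i(\theta))=(1+o(1))\rho''(\epsilon_i)$ uniformly. The exceptional indices are negligible by (a) and (10), and (b) follows. $\square$

The next lemma lets us repair a few signs without disturbing the others.

**Lemma 2.** *If $d\to\infty$, then w.h.p., for every $\xi\in\mathbb R^n$ there is $v\in\mathbb R^d$ with*
$$\|v\|\le\frac{2\|\xi\|}{\sqrt d},\qquad|X_i^Tv-\xi_i|\le\frac{2\|\xi\|}{\delta\sqrt d}|\epsilon_i|\quad\text{for all }i.$$

*Proof.* Let $\mathcal K$ be the sum of the set $\{\mathbf Xv:\|v\|\le1\}$ and the box $\prod_i[-|\epsilon_i|/\delta,|\epsilon_i|/\delta]$. The minimum of its support function on the unit sphere is
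$$\min_{\|x\|=1}\max_{\|v\|=1}\Big\{x^T\mathbf Xv+\sum_i|x_i||\epsilon_i|/\delta\Big\}.$$
Given $\boldsymbol\epsilon$, the auxiliary value in (R4) is at least
$$\|\mathbf g'\|-\Big\{\sum_i(|\mathbf g_i|-|\epsilon_i|/\delta)_+^2\Big\}^{1/2},\qquad \mathbf g'\in\mathbb R^d .$$
The sum has mean at most $n\,\mathbb E[G^2\mathbf 1\{|\epsilon|\le\delta|G|\}]\le CN=o(d)$. Hence $\mathcal K$ w.h.p. contains the centered ball of radius $\sqrt d/2$. Rescaling gives the claim. $\square$

**Proof of Theorem 1 (i).** Let $\widehat\theta$ and $\widetilde\theta$ be the MLE and the ascent estimator in the coordinates $\theta$. By Proposition 2, there is a deterministic closed ball $\Theta$ around $\theta_0$, of radius $\alpha_n\to0$ with $\alpha_n\ge h$, that contains $\widehat\theta$ w.h.p.

*Step 1: the convex problem.* Let $\theta^\circ=(\lambda^\circ,w^\circ)$ minimize $F^\circ$ over $\Theta$. The first coordinate of $\nabla F^\circ(\theta_0)$ is $O_{\mathbb P}(\sqrt n+nh^\gamma)=O_{\mathbb P}(n\delta)$. The others form the vector
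$$-\sum_{i\notin B}\psi(\epsilon_i)X_i=-nI\bar u+o_{\mathbb P}(n\delta),$$
as a second moment calculation shows. Lemma 1(b) gives
$$\|\theta^\circ-\theta_0\|=O_{\mathbb P}(\delta),\qquad w^\circ=\bar u+o_{\mathbb P}(\delta). \tag{11}$$
It also gives, w.h.p. and for all $\theta\in\Theta$,
$$cn\|\theta-\theta^\circ\|^2\le F^\circ(\theta)-F^\circ(\theta^\circ)\le Cn\|\theta-\theta^\circ\|^2. \tag{12}$$

*Step 2: individual residuals.* Let $\theta_{-i}=(\lambda_{-i},w_{-i})$ minimize over $\Theta$ the criterion $F^\circ$ with observation $i$ omitted from the sum. It depends only on the other observations. Write $X_i^Tw_{-i}=\|w_{-i}\|G_i$, with $G_i$ standard normal.

W.h.p. $\theta_{-i}=\theta^\circ$ for all $i\in B$. For $i\notin B$, optimality gives
$$F^\circ(\theta_{-i})-F^\circ(\theta^\circ)\le\rho_i(y_i(\theta_{-i}))-\rho_i(y_i(\theta^\circ)).$$
By (10) and (12), it follows that $\|\theta_{-i}-\theta^\circ\|\le C\kappa_i|\epsilon_i|\|Z_i\|/n$. Lemma 1(a) gives $\max_i\kappa_i\|Z_i\|^2=o_{\mathbb P}(n)$. So w.h.p., for all $i$,
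$$|y_i(\theta^\circ)-y_i(\theta_{-i})|\le|\epsilon_i|/8,\qquad\|\theta_{-i}-\theta_0\|\le h(1+|\epsilon_i|^p).$$

Put $T_i=(1+|\epsilon_i|)^{p+1}$ and $U_i=1+|G_i|+|X_i^Tz_{-i}|/\delta$. The variable $U_i$ is independent of $\epsilon_i$ and has bounded moments of every order. The last display implies
$$|y_i(\theta^\circ)-\epsilon_i|\le|\epsilon_i|/8+hT_iU_i. \tag{13}$$
Define
$$B^*=\{i:|\epsilon_i|\wedge1\le8hT_iU_i\}\supset B,\qquad \mathcal E=\sum_{i\in B^*}\Big(L^2T_i^2U_i^2+\frac{\epsilon_i^2}{\delta^2}+\frac h{|\epsilon_i|}\Big)\ge|B^*|.$$
For $i\notin B^*$, we have $|y_i(\theta^\circ)-\epsilon_i|\le|\epsilon_i|/4$. For these $i$, (R6) also shows that $r_i(z)$ has the sign of $\epsilon_i$.

If $i\in B^*$ and $|\epsilon_i|\le1$, then $|\epsilon_i|\le ChU_i$. Integrating first over $\epsilon_i$ bounds the mean contribution of this case by $CL^2h^\gamma$ per index. If $i\in B^*$ and $|\epsilon_i|>1$, then $8hT_iU_i\ge1$. This has probability $O(h^q)$ for every $q$, so its contribution is negligible by Cauchy–Schwarz. Therefore
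$$\mathbb E\,\mathcal E\le C\bar N. \tag{14}$$

*Step 3: a lower bound in every chamber.* Fix $\theta\in\Theta$, and write $y_i=y_i(\theta)$ and $x_i=|y_i-\epsilon_i|$. We always have
$$\rho(y_i)-\rho(\epsilon_i)\ge-(\gamma-1)\log(1+x_i/|\epsilon_i|)-b|\epsilon_i|^p. \tag{15}$$
There are three cases.

- If $i\notin B$ and $y_i\epsilon_i>0$, convexity on the half-line gives $\rho(y_i)\ge\rho_i(y_i)$.
- If $i\notin B$ and $y_i\epsilon_i\le0$, then $x_i\ge|\epsilon_i|$. Hence (10) and (15) give $\rho(y_i)\ge\rho_i(y_i)-C\kappa_ix_i^2$.
- If $i\in B$, we use (15) with $\log(1+x_i/|\epsilon_i|)\le h/|\epsilon_i|+1+\kappa_ix_i^2$. This holds because $\kappa_i\ge(|\epsilon_i|\vee h)^{-2}$.

With $S=B^*\cup\{i:y_i\epsilon_i\le0\}$, it follows that
$$F(\theta)\ge F^\circ(\theta)-C\sum_{i\in S}\kappa_ix_i^2-C\mathcal E.$$

Let $t_i=Z_i^T(\theta-\theta^\circ)$. For $i\in S\setminus B^*$ we have $x_i\le4|t_i|/3$. Using (13) on $B^*$, we get $\sum_S\kappa_ix_i^2\le2\sum_S\kappa_it_i^2+C\mathcal E$. Since $|S|=o_{\mathbb P}(n)$ uniformly, Lemma 1(a) and (12) show that w.h.p.
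$$F(\theta)\ge F^\circ(\theta^\circ)+cn\|\theta-\theta^\circ\|^2-C\mathcal E\qquad\text{for all }\theta\in\Theta. \tag{16}$$

*Step 4: a good point in the chamber of the OLSE.* We claim that w.h.p. there is a point $\theta^*$ whose residuals have the signs $\sigma_i=\operatorname{sgn}r_i(z)$, and which satisfies
$$n\|\theta^*-\theta^\circ\|^2\le C\mathcal E,\qquad F(\theta^*)\le F^\circ(\theta^\circ)+C\mathcal E. \tag{17}$$

If $N\to0$, then $B^*$ is empty w.h.p. by (14), and we take $\theta^*=\theta^\circ$.

Otherwise $d\to\infty$. Apply Lemma 2 with $\xi_i=y_i(\theta^\circ)-\sigma_i|\epsilon_i|$ on $B^*$ and $\xi_i=0$ elsewhere, and set $\theta^*=\theta^\circ+(0,v)$. By (13), $\|\xi\|^2\le C\delta^2\mathcal E$, which gives the first bound in (17). Since $\mathcal E=o_{\mathbb P}(d)$, w.h.p. $|X_i^Tv-\xi_i|\le|\epsilon_i|/4$ for all $i$.

For $i\notin B^*$, we thus have $y_i(\theta^*)/\epsilon_i\in[1/2,3/2]$. The sign is correct, and the summands of $F$ and $F^\circ$ agree. For $i\in B^*$, we have $\sigma_iy_i(\theta^*)/|\epsilon_i|\in[3/4,5/4]$. The sign is again correct, and the summands of both criteria are $O(1+|\epsilon_i|^p)$. Hence $F(\theta^*)\le F^\circ(\theta^*)+C\mathcal E$, and (12) completes the proof of (17).

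*Step 5: conclusion.* By (16) and (17), every $\theta\in\Theta$ with $F(\theta)\le F(\theta^*)$ satisfies $n\|\theta-\theta^\circ\|^2\le C\mathcal E$. This covers $\widehat\theta$. By convexity within the chamber, $F\le F(\theta^*)$ on the segment from $\theta^*$ to $\widetilde\theta$. That segment therefore cannot reach the boundary of $\Theta$, so the bound covers $\widetilde\theta$ too. Thus w.h.p.
$$n\|\widehat\theta-\theta^\circ\|^2+n\|\widetilde\theta-\theta^\circ\|^2\le C\mathcal E. \tag{18}$$
Now use (11), (14), $\bar N=o(d)$ and $u=w/\lambda$. $\square$

**Proof of Theorem 2.** Fix $M$. The walls that meet the ball of radius $M/\sqrt n$ are those with $\sqrt n|\epsilon_i|\le M\|X_i\|$. The corresponding points $(\sqrt n\epsilon_i,X_i)$ form a binomial process with intensity
$$c_0|e|\exp(-b|e/\sqrt n|^p)\,de\otimes\mathcal N(0,\mathrm{Id})(dx)\quad\text{on }\{|e|\le M\|x\|\}.$$
This intensity increases to a finite limit. The process therefore converges in total variation to the restriction of the stated Poisson process.

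These observations contribute $o_{\mathbb P}(1)$ to $n^{-1/2}\sum_i\epsilon_iX_i$. Given them, the other summands are i.i.d. and symmetric, with covariance tending to $\mathrm{Id}$ and bounded fourth moments. So $\sqrt n\,z$ converges, jointly with the process, to an independent $\zeta$.

On $\{\|\zeta\|<M\}$, the point $\zeta^*$ depends only on the hyperplanes meeting the ball of radius $M$. It is locally constant in $\zeta$ away from these hyperplanes. Letting $M\to\infty$ gives $\sqrt n(z,u^*)\to_d(\zeta,\zeta^*)$, and Theorem 1(ii) transfers this to $\widetilde u$.

Given $\zeta$, the number of hyperplanes separating it from the origin is Poisson with mean $c_0\|\zeta\|^2/2$. Hence
$$\lim_n\mathbb P(0\in\mathcal C(z))=\mathbb P(\zeta^*=0)=\mathbb Ee^{-c_0\|\zeta\|^2/2}=(1+c_0)^{-d/2}.\qquad\square \tag{19}$$

**Proof of Theorem 3.** If $N\to0$, then $\gamma>2$ and $\mathcal E=0$ w.h.p. By (18), $\widetilde\theta=\widehat\theta$.

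Let $\gamma\le2$, so that $\|\widehat u\|=o_{\mathbb P}(\delta)$. If $\gamma=2$ and $d$ is fixed, the preceding proof shows that $\widehat u$ w.h.p. lies in the chamber of the origin, and (19) gives the limit. If $\gamma<2$, or if $\gamma=2$ and $N=d\to\infty$, then $\|\widetilde u\|/\delta$ stays away from zero in probability, so $\pi_n\to0$. Here we use Theorem 1(iii) and Theorem 4, whose proof does not rely on the present theorem.

It remains to treat $\gamma>2$ with $N\to\infty$, which forces $d\to\infty$. For each fixed $m$, we construct $2^m$ equally distributed data sets. Outside an event of vanishing probability, the ascent reaches the MLE in at most one of them.

*Marking observations.* Let $B_0=\{i:\delta\le|\epsilon_i|\le2\delta\}\subset B$. W.h.p. $|B_0|\asymp N$ and $\|\mathbf X_{B_0}\|^2\le Cd$. Let $\mathcal F$ be generated by $\boldsymbol\epsilon$ and the $X_j$ with $j\notin B_0$, and let $z'$ be the OLSE computed without $B_0$. Both $z'$ and $w^\circ$ are $\mathcal F$-measurable.

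The normal equations give $\mathbf X^T\mathbf X(z-z')=\sum_{B_0}r_i(z')X_i$, and conditioning on $\mathcal F$ gives $\sum_{B_0}r_i(z')^2=O_{\mathbb P}(N\delta^2)$. Therefore
$$\|z-z'\|=o_{\mathbb P}(\delta),\qquad\sum_{i\in B_0}\{X_i^T(z-z')\}^2=O_{\mathbb P}(N\delta^6). \tag{20}$$
By (3) and (11), the Gram matrix of $z'/\delta$ and $w^\circ/\delta$ has a limit with determinant $\eta-\eta^2>0$.

Let $\Pi$ be the orthogonal projection onto the span of $z'$ and $w^\circ$. Mark $i\in B_0$ if
$$|X_i^Tw^\circ|\le\delta/4,\qquad4\delta\le\operatorname{sgn}(\epsilon_i)X_i^Tz'\le5\delta .$$
Given $\mathcal F$, the marks are independent, and w.h.p. their probability is bounded below. So w.h.p. at least $cN$ indices are marked, and all of them have $\|\Pi X_i\|\le C$.

Decompose $y_i(\widetilde\theta)=A_i-D_i$, where
$$A_i=\widetilde\lambda\epsilon_i-X_i^T\Pi\widetilde w,\qquad D_i=X_i^T(\mathrm{Id}-\Pi)\widetilde w .$$
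By (11) and (18), w.h.p. every marked index has $\delta/2\le\operatorname{sgn}(\epsilon_i)A_i\le3\delta$. Since $\Pi w^\circ=w^\circ$, we also have
$$\sum_{i\in B_0}D_i^2\le\|\mathbf X_{B_0}\|^2\|\widetilde w-w^\circ\|^2=O_{\mathbb P}(\delta^2\bar N)=o_{\mathbb P}(N). \tag{21}$$

Let $t_0$ be the positive mode of $f$. Call a marked index *regular* if
$$r_i(z)\epsilon_i<0,\qquad A_i\epsilon_i>0,\qquad|A_i|+|D_i|<t_0 .$$
Every marked index has $\operatorname{sgn}(\epsilon_i)r_i(z')\le-2\delta$. By (20) and (21), all but $o_{\mathbb P}(N)$ marked indices are therefore regular.

*Reflecting observations.* Draw $m$ marked indices uniformly without replacement. Let $\Omega$ be the event that this is possible, that all drawn indices are regular, and that $\widetilde\theta$ minimizes $F$ globally. Then $\mathbb P(\Omega)=\pi_n-o(1)$.

For each subset of the $m$ draws, form a data set by replacing $X_i$ with $(2\Pi-\mathrm{Id})X_i$ at those indices. This leaves $\mathcal F$ and the marks unchanged. Given $\mathcal F$, the vectors $\Pi X_i$ and the draws, the vectors $(\mathrm{Id}-\Pi)X_i$ for $i\in B_0$ are independent and symmetric. So each of the $2^m$ transformations preserves the joint law of the data and the draws.

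Suppose that two of these data sets both belong to $\Omega$, with criteria $F$ and $F'$. Let $\widetilde\theta$ be the ascent estimator of the first, and let $i$ be an index at which they differ. The residual $A_i-D_i$ has the sign of $r_i(z)$, which is opposite to that of $A_i$. Thus $D_i$ has the sign of $A_i$, and
$$0<|A_i-D_i|<|A_i+D_i|<t_0 .$$

In the second data set, the residual at the same point $\widetilde\theta$ is $A_i+D_i$. As $\rho$ is even and strictly decreasing on $(0,t_0)$, we obtain
$$\min F'\le F'(\widetilde\theta)<F(\widetilde\theta)=\min F.$$
Exchanging the two data sets gives the opposite strict inequality, a contradiction. Hence $\mathbb P(\Omega)\le2^{-m}$. Since $m$ is arbitrary, $\pi_n\to0$. $\square$

### B.2 Proofs for Section 3

**Proof of Theorem 4.** All assertions except those about $\eta^*$ follow from Proposition 2, Theorem 1 and (R6). Let $\gamma=2$ and $d\to\infty$. By Theorem 1(ii), we need to show that $\|u^*\|^2/\delta^2\to_{\mathbb P}\eta^*$ and that $\eta^*\in(0,1)$.

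*Step 1: decoupling the starting point.* Let $V$ be the span of $\boldsymbol\epsilon$ and the columns of $\mathbf X$. Let $\mathbf r\in V$ be the least squares residual vector, normalized to length one. Let $\varphi$ be the smallest angle between $\boldsymbol\epsilon$ and the cone
$$\{y\in V:y_i\mathbf r_i\ge0\text{ for all }i\}.$$
By (5), the map $\theta\mapsto(y_i(\theta))_i$ changes angles by a factor $1+o_{\mathbb P}(1)$. The angle between $(1,0)$ and $(1,u)$ is $\arctan\|u\|$. Hence $\varphi=(1+o_{\mathbb P}(1))\|u^*\|$.

Given $\boldsymbol\epsilon$, the law of $(V,\mathbf r)$ is invariant under the orthogonal maps fixing $\boldsymbol\epsilon$. These maps act transitively on the pairs for which the angle $\varphi_0$ between $\mathbf r$ and $\boldsymbol\epsilon$ has a given value. Moreover, $\sin^2\varphi_0$ has the Beta law of (R6).

Write $\mathbf X=(\mathbf G,W)$, where $\mathbf G$ is the first column, and let $\mathbf G_\perp$ be the component of $\mathbf G$ orthogonal to $\boldsymbol\epsilon$. With an independent copy $\varphi_0'$ of $\varphi_0$, put
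$$\mathbf r'=\cos\varphi_0'\,\frac{\boldsymbol\epsilon}{\|\boldsymbol\epsilon\|}-\sin\varphi_0'\,\frac{\mathbf G_\perp}{\|\mathbf G_\perp\|}.$$
Then $(\boldsymbol\epsilon,V,\mathbf r')$ has the same law as $(\boldsymbol\epsilon,V,\mathbf r)$. W.h.p. $\mathbf r'$ is a positive multiple of $\boldsymbol\epsilon-\tau\delta\mathbf G$, where $\tau\to_{\mathbb P}1$ and $(\boldsymbol\epsilon,\mathbf G,\tau)$ is independent of $W$. Applying the angle comparison again, we may replace $\mathcal C(z)$ by the chamber of $(\tau\delta,0,\dots,0)$.

*Step 2: feasibility.* Put $e_i=\epsilon_i/\delta$ and $\sigma_i=\operatorname{sgn}(e_i-\tau\mathbf G_i)$. The closure of this chamber contains a point $\delta(a,w)$ with $\|w\|\le\nu$ exactly when
$$\Phi_n(a,\nu)=\frac1{\sqrt d}\min_{\|w\|\le\nu}\ \max_{y\ge0,\ \|y\|\le1}\ \sum_iy_i\sigma_i(a\mathbf G_i+W_i^Tw-e_i)$$
is zero. This function is nonnegative and convex in $(a,\nu)$.

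Apply (R4) conditionally on $(\boldsymbol\epsilon,\mathbf G,\tau)$. In the auxiliary problem, the best $w$ of a given length points along $-\mathbf g$, whatever $y$ is. The auxiliary value is therefore
$$\min_{0\le\nu'\le\nu}\Big(\sqrt{\Psi_n(a,\nu')}-\nu'\frac{\|\mathbf g\|}{\sqrt d}\Big)_+,\qquad \Psi_n(a,\nu)=\frac1d\sum_i\{\sigma_i(a\mathbf G_i+\nu\mathbf g_i'-e_i)\}_+^2, \tag{22}$$
where $\mathbf g\in\mathbb R^{d-1}$.

First replace $\tau$ by $1$. A summand of $\Psi_n$ is then nonzero exactly when $e_i$ lies between $\mathbf G_i$ and $a\mathbf G_i+\nu\mathbf g_i'$. The density of $e_i$ is $c_0\delta^2|e|\exp(-b|\delta e|^p)$. Hence $\Psi_n$ has mean tending to $\Psi$ and variance $O(1/d)$.

Moving $\tau$ within $[1-\varepsilon,1+\varepsilon]$ affects only the terms with $|e_i-\mathbf G_i|\le\varepsilon|\mathbf G_i|$. The resulting change is bounded by a variable of mean $O(\varepsilon)$. So $\Psi_n\to_{\mathbb P}\Psi$ for the actual $\tau$ as well.

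The function $\sqrt{\Psi_n}$ is convex on $\mathbb R^2$. By (R5), the convergence is locally uniform, and $\sqrt\Psi$ is convex. Now (R4) and (R5) give
$$\Phi_n(a,\nu)\to_{\mathbb P}\min_{0\le\nu'\le\nu}\big(\sqrt{\Psi(a,\nu')}-\nu'\big)_+, \tag{23}$$
uniformly on compact subsets of $\mathbb R\times(0,\infty)$.

*Step 3: conclusion.* The feasible set in (2) is closed and convex. It excludes the origin because $\Psi(0,0)>0$. Since $\Psi(1-\nu,\nu)=O(\nu^3)$, the point $(1-\nu,\nu)$ is strictly feasible for small $\nu>0$. Hence $0<\eta^*<1$, and strictly feasible points are dense in the feasible set.

At a strictly feasible point, the value (22) is exactly zero w.h.p. Letting $t\downarrow0$ in the second inequality of (R4) shows that $\Phi_n(a,\nu)=0$ w.h.p. Thus the squared distance from the origin to the chamber is at most $(\eta^*+o_{\mathbb P}(1))\delta^2$.

Conversely, let $t+\varepsilon^2<\eta^*$ with $t,\varepsilon>0$. The limit in (23) is positive on the compact set $\{a^2+\nu^2\le t+\varepsilon^2,\ \nu\ge\varepsilon\}$, so w.h.p. $\Phi_n$ has no zero there. A point $\delta(a,w)$ of the closed chamber with $a^2+\|w\|^2\le t$ would give such a zero at $(a,\|w\|\vee\varepsilon)$. This proves the matching lower bound. $\square$
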